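# Latent Trajectories of Dynamic Random Dot Product Graphs: Holonomy, Alignment, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Network snapshots determine latent positions only up to a separate rotation at each time, but a differential equation for those positions needs one common frame. When the dynamics carry no rotation of their own, parallel transport fixes this frame, and holonomy measures its dependence on the path. Dalla Riva (2026) conjectured that Laplacian dynamics on $n>d$ nodes have full holonomy $\mathrm{SO}(d)$ for every $d\ge3$, and left open the recovery of the frame from finitely many noisy graphs. We settle both questions. Holonomy along the trajectory is full outside a proper algebraic set of initial conditions, although the conjectured non-regularity condition is not sufficient. For $\beta$-Hölder trajectories observed through $T$ snapshots with total degree of order $N$, the minimax error under a single global rotation is of order
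$$
N^{-\frac{\beta}{2\beta+1}}+T^{-\beta}+(nN^2)^{-\frac{2\beta-1}{4\beta+1}}+T^{1-2\beta},\qquad \beta>\tfrac12 .
$$
The first two terms are the rate when an oracle aligns every snapshot. Alignment therefore costs only a constant factor for Lipschitz and smoother trajectories, whatever their holonomy, and it can dominate the error for rougher ones. A polynomial-time estimator attains the rate.

## 1 Introduction

A random dot product graph assigns a vector to each node and connects two nodes with probability given by their inner product [1]. If the vectors move, we would like to learn their motion from the graphs. The difficulty is that the position matrices $X(t)$ and $X(t)W(t)$ generate the same graphs for any orthogonal matrices $W(t)$. Unless $W(t)$ is constant, the two paths have different velocities.

Existing methods treat this ambiguity in several ways. A common practice is to align each embedding with its predecessor by a Procrustes rotation [2]. Unfolded spectral embedding represents all snapshots jointly [3]. Ezoe and Hisano [4] show that an isotropic anchor makes its second-moment geometry identifiable when the snapshots share a fixed column space. Euclidean mirrors align every pair of snapshots separately and keep the resulting distances [5]. The guarantees for these methods do not cover recovery of a path $X(t)$ with a moving column space up to one rotation.

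Dalla Riva [6] studies this recovery problem through the quotient geometry of positive semidefinite matrices [7, 8]. Dynamics with symmetric generators are *horizontal*, so parallel transport determines their frame. That paper shows that polynomial dynamics have trivial holonomy and that Laplacian dynamics can have full holonomy when $d=2$. Its Conjecture 1 asserts restricted holonomy $\mathrm{SO}(d)$ whenever $n>d\ge3$ and the initial degrees are not all equal. It identifies a generic rank criterion as the missing step. It also describes alignment for Laplacian dynamics as both a statistical and a topological challenge, and leaves the finite-sample problem open.

We make three contributions. First, we prove the generic form of the conjecture for all $n>d\ge2$ and give non-regular initial conditions with trivial holonomy. Second, we estimate the common frame without knowing the dynamics and without stationary nodes. The estimator projects snapshots onto local isotropic anchors and corrects each Procrustes rotation by an antisymmetric second moment of the projected path. Third, we prove matching lower bounds at every smoothness $\beta>1/2$. To our knowledge, these are the first minimax rates for the problem.

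## 2 Holonomy of Latent Trajectories

### 2.1 Setup and horizontal dynamics

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. For $u,v\in\mathbb R^{n\times d}$, let
$$
u\wedge v:=u^\top v-v^\top u\in\mathfrak{so}(d).
$$
For $G\succ0$, let $\mathcal S_G(C)$ be the solution $\Omega$ of $G\Omega+\Omega G=C$. The orthogonal polar factor of a square matrix $M$ is $\operatorname{pol}(M)$, with any measurable choice when $M$ is singular. Thus $W=\operatorname{pol}(Z^\top X)$ attains
$$
\operatorname{dist}(Z,X):=\min_{W\in\mathrm O(d)}|ZW-X|.
$$

A differentiable path is **horizontal** if $X\wedge\dot X=0$. This holds whenever $\dot X=S(t)X$ with $S(t)$ symmetric.

**Laplacian dynamics.** The main example is
$$
\dot X=-LX,\qquad L=D-P,\qquad P=XX^\top,\qquad D=\operatorname{diag}(P\mathbf 1).\tag{1}
$$
Let $\mathcal X$ be the open set of rank-$d$ matrices $X$ for which all entries of $XX^\top$ lie in $(0,1)$. While $P$ has positive entries, the propagator of (1) is an invertible stochastic matrix. The rows of $X(t)$ therefore stay in the convex hull of the initial rows. A solution starting in $\mathcal X$ remains there and is analytic for all $t\ge0$.

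### 2.2 Loops and curvature

To attach holonomy to a trajectory, we must choose a family of loops. If all contractible loops are allowed, the group does not depend on the dynamics, and its fullness is classical in shape mechanics [9]. We use the loops that arise from aligning snapshots.

Follow the trajectory from $X(s)$ to $X(t)$, and return along the straight segment to the nearest rotation of $X(s)$. Both pieces are horizontal, and the endpoint is $X(s)\operatorname{pol}(X(s)^\top X(t))$.

**Definition 2.1 (Trajectory holonomy).** For an interval $I$, let $\operatorname{Hol}(I)$ be the group generated by $\operatorname{pol}(X(s)^\top X(t))$ over $s,t\in I$ with $\det(X(s)^\top X(t))>0$.

The curvature on horizontal vectors $u,v$ at $X$ is a constant multiple of $\mathcal S_{X^\top X}(u\wedge v)$. The rank criterion asks that curvature directions collected at finitely many times span $\mathfrak{so}(d)$. We consider two explicit forms of it, with a fixed and a moving base point:
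$$
C(t):=X(0)^\top[L(0),L(t)]X(0),\qquad
\Omega(t):=\mathcal S_{X(t)^\top X(t)}\bigl(X(t)^\top[L(t),\dot L(t)]X(t)\bigr).
$$

### 2.3 Generic full holonomy

**Theorem 2.2 (Generic full holonomy).** Let $n>d\ge2$. There is a nonzero polynomial $F$ on $\mathbb R^{n\times d}$ with the following property. If $X(0)\in\mathcal X$ and $F(X(0))\ne0$, then for every interval $I\subset[0,\infty)$ of positive length,
$$
\operatorname{span}\{C(t):t\in I\}=\operatorname{span}\{\Omega(t):t\in I\}=\mathfrak{so}(d),
\qquad \operatorname{Hol}(I)=\mathrm{SO}(d).
$$

The conclusion holds almost surely for initial positions with a density on $\mathcal X$. The proof uses only arbitrarily short loops, which are contractible, so it also gives full restricted holonomy. The condition $n>d$ is needed: when $n=d$, every $C(t)$ annihilates $X(0)^{-1}\mathbf 1$.

Dalla Riva notes that equitable families are natural degenerate cases. One such family shows that genericity cannot be replaced by non-regularity.

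**Proposition 2.3 (Non-regularity is insufficient).** For every $n>d\ge3$, there is a nonstationary solution in $\mathcal X$ such that $D(0)$ is not scalar, all $L(t)$ commute, and $\operatorname{Hol}([0,\infty))=\{I_d\}$.

Both results are proved in Appendix B.

## 3 Estimation and Minimax Rates

Theorem 2.2 shows that aligning every snapshot with one reference generally gives the wrong frame, even without noise. We now determine how accurately the correct frame can be estimated.

### 3.1 Observation model and loss

For a path $X:[0,1]\to\mathbb R^{n\times d}$, we observe symmetric matrices $A_1,\dots,A_T$ with independent entries
$$
(A_k)_{il}\sim\operatorname{Bernoulli}\bigl(\rho P_{il}(k/T)\bigr),\qquad i\le l .
$$
The sparsity $\rho\in(0,1]$ is known, and $N:=n\rho T$ is the scale of the degree summed over snapshots. Put $x=X/\sqrt n$, $\alpha=\min(\beta,1)$ and $q=\lceil\beta\rceil-1$.

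**Definition 3.1 (Horizontal Hölder paths).** For $\beta>1/2$ and $\kappa,K>0$, the class $\mathcal H$ consists of the paths such that, for all $s,t$:

1. The entries of $P(t)$ lie in $[0,1]$, and $x(t)^\top x(t)\succeq\kappa I_d$.
2. $|x^{(j)}(t)|\le K$ for $1\le j\le q$, and $|x^{(q)}(t)-x^{(q)}(s)|\le K|t-s|^{\beta-q}$.
3. $|x(t)\wedge x(s)|\le K^2|t-s|^{2\alpha}$.

Condition 3 expresses horizontality without a derivative. For $\beta\ge1$, it is equivalent to $x\wedge\dot x=0$ almost everywhere, because that identity gives
$$
x(t)\wedge x(s)=\int_s^t\dot x(u)\wedge(x(s)-x(u))\,du .
$$
For $\beta<1$, it is equivalent, up to the constant, to the vanishing of the Young integral $\int dx\wedge x$ on every interval (Lemma A.2).

We compare two losses:
$$
\operatorname{err}(\hat x,x)^2=\min_{W\in\mathrm O(d)}\int_0^1|\hat x(t)-x(t)W|^2dt,
\qquad
\operatorname{err}_0(\hat x,x)^2=\int_0^1\operatorname{dist}(\hat x(t),x(t))^2dt .
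$$
The first allows one rotation for the whole trajectory. The second allows an oracle to choose a rotation at each time.

### 3.2 Anchored projections and area correction

Set
$$
h=\max\{N^{-1/(2\beta+1)},T^{-1}\},\qquad B=\lfloor h^{-\beta/\alpha}/4\rfloor,\qquad t_a=a/B\quad(0\le a\le B).
$$
If $h$ exceeds a sufficiently small constant, we return zero. Otherwise we proceed as follows.

**Anchors.** Let $k_0=\lceil Th\rceil$, and take the $(q+1)k_0$ odd-numbered snapshots closest to $t_a$. Split them into $k_0$ interleaved arithmetic progressions of length $q+1$. For each progression, evaluate at $t_a$ the degree-$q$ interpolant of the matrices $A_k/(n\rho)$. Average the results to obtain $\hat p_a$. The columns of $Z_a\in\mathbb R^{n\times d}$ are the top $d$ eigenvectors of $\hat p_a$, scaled by the square roots of the positive parts of their eigenvalues. Define
$$
Q_a=\operatorname{pol}(Z_{a+1}^\top Z_a),\qquad z_a=Z_{a+1}Q_a-Z_a .
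$$

**Linear coordinates.** For a rank-$d$ anchor $Z$, let $G=Z^\top Z$ and let $U=ZG^{-1/2}$ be its isotropic version. For symmetric $M$, define
$$
\mathcal C_Z(M)=(I_n-UU^\top)MU\,G^{-1/2}+U\,\mathcal S_G(U^\top MU)\,G^{1/2}.
$$
This map uses $M$ only through $MU$. Projection onto an orthonormal anchor is the modified unfolded embedding of [4], applied here with a different anchor on each block.

If $Z\wedge\xi=0$, then $\xi=(I_n-UU^\top)\xi+USG^{1/2}$ for a symmetric $S$. Substitution gives
$$
\mathcal C_Z(Z\xi^\top+\xi Z^\top)=\xi .\tag{2}
$$

**Area correction.** If $\beta\ge1$ or $Z_a$ has rank below $d$, set $\hat\Omega_a=0$. For $\beta<1$, let
$$
m=\bigl\lfloor h\min\{T,(nN^2)^{1/(4\beta+1)}\}\bigr\rfloor\ge1,\qquad J=mB\le T/4 .
$$
Divide $(t_a,t_{a+1}]$ into $m$ half-open bins of length $1/J$. Let $\bar A_j$ be the average of $A_k/(n\rho)$ over the even-numbered snapshots in bin $j$. For a rank-$d$ anchor, set
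$$
\hat\zeta_j=\mathcal C_{Z_a}(\bar A_j-Z_aZ_a^\top),\qquad \hat\zeta_{m+1}=z_a,\qquad
\hat\Omega_a=\mathcal S_{Z_a^\top Z_a}\Bigl(\sum_{j=1}^m\hat\zeta_{j+1}\wedge\hat\zeta_j\Bigr).
$$
A single bin may be too sparse for spectral embedding. The products in this sum nevertheless have no noise bias, since their factors are linear in independent data.

**Transport.** Starting from $\hat W_0=I_d$, define
$$
\hat W_{a+1}=Q_a\exp(\hat\Omega_a)\hat W_a,\qquad \hat x(t)=Z_a\hat W_a\quad(t_a\le t<t_{a+1}).
$$
All steps take time polynomial in $n$ and $T$.

### 3.3 The cost of a common frame

Define
$$
\delta=N^{-\frac{\beta}{2\beta+1}}+T^{-\beta},\qquad
\gamma=(nN^2)^{-\frac{2\beta-1}{4\beta+1}}+T^{1-2\beta}.
$$

**Theorem 3.2 (Minimax trajectory recovery).** Fix $d\ge2$, $\beta>1/2$, $K>0$ and $0<\kappa\le1/(32d)$. For all $n\ge2d$ and all $T,\rho$ with $N\ge(\log n)^6$,
$$
\inf_{\tilde x}\sup_{X\in\mathcal H}\mathbb E\operatorname{err}_0(\tilde x,x)\asymp\delta,
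\qquad
\inf_{\tilde x}\sup_{X\in\mathcal H}\mathbb E\operatorname{err}(\tilde x,x)\asymp\delta+\gamma .
$$
The constants depend only on $d,\beta,\kappa,K$. The estimator $\hat x$ attains both upper bounds, and these hold for every $\kappa>0$.

See Appendices C and D for the proof. Comparing $\gamma$ with $\delta$ gives two thresholds:

- The two minimax rates agree uniformly in $(n,T,\rho)$ exactly when $\beta\ge1$.
- For fixed $n,\rho$ and $T\to\infty$, they agree exactly when $4\beta^2-\beta-2\ge0$, that is, when $\beta\ge(1+\sqrt{33})/8\approx0.843$.

The additional term comes from estimating signed area, a quadratic functional involving half a derivative. Its exponent in $N$ is the classical one for such functionals [10]. Expansion around a pilot estimate and lower bounds from random signs are also standard in that literature [10, 11].

### 3.4 Recovery of Laplacian dynamics

We rescale time in (1) so that velocities stay bounded as $n$ grows. This does not affect Theorem 2.2.

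**Corollary 3.3 (Recovery under full holonomy).** Let $\dot X=-LX/n$, with $X(0)\in\mathcal X$ and $x(0)^\top x(0)\succeq\kappa_0I_d$. Suppose $n\ge2d$ and $N\ge(\log n)^6$. For every $\beta>1$, the estimator satisfies $\mathbb E\operatorname{err}(\hat x,x)\lesssim\delta$. In the same frame, the velocity can be estimated with expected $L^2$ error $O(\delta^{1-1/\beta})$. The constants depend only on $d,\beta,\kappa_0$.

## 4 Conclusion

Laplacian dynamics generically have the largest possible holonomy, yet their trajectories can be recovered at the rate available with oracle alignment. The minimax cost of a common frame is governed by the roughness of the path, and an estimate of signed area attains it. The statistical results assume known dimension, sparsity and smoothness, and they include self-loops in the observations. They recover positions and velocities along the observed path. Identifying a vector field away from that path requires further assumptions.

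## A Appendix Guide and Basic Estimates

Appendix B treats holonomy, Appendix C the upper bounds, and Appendix D the lower bounds. In Appendices C and D, implicit constants depend only on $d,\beta,\kappa,K$. Condition 1 of Definition 3.1 implies $|x(t)|\le1$.

**Lemma A.1 (Polar expansion).** Uniformly over $H$ in a compact set of positive definite $d\times d$ matrices, and for small $E$,
$$
\operatorname{pol}(H+E)=I_d+\mathcal S_H(E-E^\top)+O(|E|^2).
$$

*Proof.* The map $\operatorname{pol}$ is analytic on invertible matrices, and $\operatorname{pol}(H)=I_d$. Its derivative $\Omega$ in direction $E$ is skew-symmetric. Since $\operatorname{pol}(M)^\top M$ is symmetric, so is $E-\Omega H$. This gives $H\Omega+\Omega H=E-E^\top$. ∎

**Lemma A.2 (Young's inequality [12]).** Let $1/2<\beta\le1$ and $s_0<\dots<s_m$. Suppose the linear maps $f(s_j)$ and vectors $g(s_j)$ have $\beta$-Hölder constants $K_f$ and $K_g$. Then
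$$
\Bigl|\sum_{j=1}^mf(s_{j-1})\bigl(g(s_j)-g(s_{j-1})\bigr)-f(s_0)\bigl(g(s_m)-g(s_0)\bigr)\Bigr|\le C_\beta K_fK_g(s_m-s_0)^{2\beta}.
$$

*Proof.* If the partition has $k$ interior points, one of them, say $u$, has neighbors $s<t$ with $t-s\le2(s_m-s_0)/k$. Deleting $u$ changes the sum by $(f(u)-f(s))(g(t)-g(u))$. Delete the points successively and use $\sum_kk^{-2\beta}<\infty$. ∎

## B Holonomy of Laplacian Dynamics

### B.1 Proof of Theorem 2.2

The spanning conditions are algebraic in the initial condition. We may therefore verify them outside $\mathcal X$, near a solution whose degrees all vanish.

**Step 1: Reduction to one initial condition.** Let $d_*=d(d-1)/2$. Since (1) is polynomial, the Taylor coefficients of $C$ at zero are polynomials in $X(0)$. Those of $\Omega$ are rational functions, defined at every rank-$d$ matrix.

An analytic curve spans $\mathfrak{so}(d)$ on an interval exactly when its $d_*$ coordinate functions are linearly independent. Equivalently, some $d_*\times d_*$ minor of its Taylor coefficients at zero is nonzero. It suffices to find one such minor for $C$, and one for $\Omega$, that does not vanish identically on $\mathbb R^{n\times d}$. We then take $F$ to be the product of their numerators.

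**Step 2: Choice of an isotropic frame.** For $U\in\mathbb R^{n\times d}$ with $U^\top U=I_d$ and $U^\top\mathbf 1=0$, put
$$
\tau_{jkl}=\sum_iU_{ij}U_{ik}U_{il}.
$$
We claim that $U$ can be chosen so that $(\tau_{jkl})_{j,l\ne k}$ is invertible for every $k$.

Fix $k$, and let column $k$ be a unit vector $w\perp\mathbf 1$ with no zero entries. The form $\operatorname{diag}(w)$ is nondegenerate on $\{\mathbf 1,w\}^\perp$. Indeed, a vector $v$ in its radical has entries $v_i=c_1/w_i+c_2$. Orthogonality to $w$ gives $c_1=0$, and orthogonality to $\mathbf 1$ then gives $c_2=0$. Take $d-1\le n-2$ orthonormal eigenvectors of the restricted form as the remaining columns. This settles one $k$.

Up to column signs, which do not affect invertibility, the frames are parametrized by the connected group $\mathrm{SO}(n-1)$. Each of the $d$ determinants is a nonzero analytic function on this group. Their product is therefore nonzero somewhere, which proves the claim.

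Now choose $b_1,\dots,b_d>0$ such that the sums $b_k+b_l$ for $k\le l$ are distinct, and every matrix
$$
\bigl(\tau_{jkl}(b_k+3b_l-4b_j)\bigr)_{j,l\ne k}\tag{3}
$$
is invertible. A generic choice works, because the coefficient of $b_k^{d-1}$ in the determinant is $\det(\tau_{jkl})_{j,l\ne k}\ne0$.

**Step 3: Linearization.** Start (1) at
$$
X_\varepsilon(0)=U\operatorname{diag}(b_k^{-1/2})+\frac\varepsilon n\mathbf 1_n\mathbf 1_d^\top .
$$
The vector $X^\top\mathbf 1_n=\varepsilon\mathbf 1_d$ is conserved, so $D=\varepsilon\operatorname{diag}(X\mathbf 1_d)$. Put $u_k=b_k-2t$ and $\Lambda=\operatorname{diag}(1/u_k)$. At $\varepsilon=0$ and for small $t$, the solution is
$$
X=U\Lambda^{1/2},\qquad L=-U\Lambda U^\top .
$$
In particular, all commutators vanish there.

Let $\partial$ denote the derivative in $\varepsilon$ at zero. Define $\Theta=U^\top(\partial D)U$, $\Pi=U^\top(\partial P)U$ and $M=\Theta-\Pi$. Using $\dot P=2P^2-DP-PD$, we obtain
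$$
\Theta_{kl}=\sum_j\tau_{jkl}u_j^{-1/2},\qquad
\dot\Pi_{kl}=(u_k^{-1}+u_l^{-1})(2\Pi_{kl}-\Theta_{kl}).
$$
The function $g_{kl}:=u_ku_lM_{kl}$ then satisfies
$$
\dot g_{kl}=u_ku_l\dot\Theta_{kl}-(u_k+u_l)\Theta_{kl}
=\sum_j\tau_{jkl}u_j^{-3/2}\bigl[(b_k-b_j)(b_l-b_j)-u_j^2\bigr].\tag{4}
$$
Integration gives
$$
g_{kl}=\text{const}+\sum_j\tau_{jkl}u_j^{-1/2}\bigl[(b_k-b_j)(b_l-b_j)+u_j^2/3\bigr].\tag{5}
$$
Moreover, $U^\top(\partial[L(s),L(t)])U=[\Lambda(t),M(s)]-[\Lambda(s),M(t)]$. Hence
$$
\partial\bigl(X(s)^\top[L(s),L(t)]X(s)\bigr)_{kl}
=\frac{(b_k-b_l)\bigl(g_{kl}(t)-g_{kl}(s)\bigr)}{(u_k(s)u_l(s))^{3/2}\,u_k(t)u_l(t)}.\tag{6}
$$

**Step 4: Linear independence.** By (6), the coordinates of $\partial C$ are nonzero multiples of $(g_{kl}-g_{kl}(0))/(u_ku_l)$, for $k<l$. Suppose these functions satisfy a linear relation with coefficients $c_{kl}$, and put $c_{lk}=c_{kl}$.

Analytic continuation around $t=b_j/2$ changes the sign of $u_j^{1/2}$ and of no other radical. Thus (5) implies, for each $j$,
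$$
\sum_{k<l}c_{kl}\tau_{jkl}\frac{(b_k-b_j)(b_l-b_j)+u_j^2/3}{u_ku_l}=0 .
$$
Fix $k\ne j$, multiply by $u_k$, and evaluate at $u_k=0$. After division by $(b_k-b_j)/3$, we get
$$
\sum_{l\ne k}\tau_{jkl}(b_k+3b_l-4b_j)\frac{c_{kl}}{b_l-b_k}=0 .
$$
Invertibility of (3) forces every $c_{kl}$ to vanish.

For $\Omega$, differentiate (6) in $t$ at $t=s$ and apply $\mathcal S_\Lambda$. This gives
$$
\partial\Omega_{kl}=\frac{(b_k-b_l)\dot g_{kl}}{(u_ku_l)^{3/2}(u_k+u_l)} .
$$
At $t=(b_k+b_l)/4$, equation (4) reduces to $\dot g_{kl}=u_ku_l\sum_j\tau_{jkl}u_j^{-3/2}$. Some $\tau_{jkl}$ is nonzero by Step 2, so this value is nonzero for some choice of signs of the radicals. On that branch, $\partial\Omega_{kl}$ has a pole at this point. All other coordinates are regular there, since the sums $b_k+b_l$ are distinct. The coordinates of $\partial\Omega$ are therefore linearly independent as well.

For each of $C$ and $\Omega$, some minor of Taylor coefficients thus equals $\varepsilon^{d_*}(c+O(\varepsilon))$ with $c\ne0$. Step 1 now gives both spanning statements.

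**Step 5: From curvature to loops.** Differentiating $\dot X\wedge X=0$ twice gives $\ddot X\wedge X=0$ and $X^{(3)}\wedge X=\dot X\wedge\ddot X$. Since $\ddot X=(L^2-\dot L)X$, the last matrix equals $X^\top[L,\dot L]X$. Apply Lemma A.1 to the symmetric and skew parts of $X(t+s)^\top X(t)$:
$$
\operatorname{pol}\bigl(X(t+s)^\top X(t)\bigr)=I_d+\frac{s^3}{6}\Omega(t)+O(s^4).
$$
The left side is analytic in $s$. As a function of $s^3$, it is therefore a $C^1$ curve with initial derivative $\Omega(t)/6$.

Choose $d_*$ interior times of $I$ whose values of $\Omega$ form a basis. By the inverse function theorem, products of the corresponding curves cover a neighborhood of the identity in $\mathrm{SO}(d)$. This group is connected, so $\operatorname{Hol}(I)=\mathrm{SO}(d)$. ∎

### B.2 Proof of Proposition 2.3

Give node $i<d$ the position $(e_i+e_d)/3$, and give every other node the position $2e_d/3$. Then $X(0)\in\mathcal X$. The two classes of nodes have degrees $(2n-d+2)/9$ and $(4n-2d+2)/9$, which differ.

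The equation $\dot P=-LP-PL$ is equivariant under permutations. By uniqueness, $L(t)$ is invariant under permutations within each class. It therefore acts as a scalar on the zero-sum vectors supported on either class. It also preserves the plane of class-constant vectors. In that plane, $\mathbf 1$ and its orthogonal line are eigendirections, because $L(t)$ is symmetric and $L(t)\mathbf 1=0$.

These subspaces do not depend on $t$, so all $L(t)$ commute. Hence $X(t)=\exp(-\int_s^tL)X(s)$, and $X(s)^\top X(t)$ is symmetric positive definite. Its polar factor is $I_d$. Finally, $\ker L=\operatorname{span}(\mathbf 1)$ and $\operatorname{rank}X>1$, so the solution is not stationary. ∎

## C Statistical Recovery of Trajectories

### C.1 Proof strategy

We first bound the anchor error. We then show deterministically that transport across one block equals a signed area, up to third order and discretization error. Finally, we sum the biases and control the noise as a martingale.

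The zero estimator has loss at most one, so we may assume that $h$ is small. We have $\delta\asymp h^\beta\asymp B^{-\alpha}$. For $\beta<1$, we write $\ell=J^{-\beta}$ and note that $\gamma\asymp J^{1-2\beta}$.

### C.2 Step 1: Accuracy of the anchors

We use three published bounds.

**(a)** A symmetric $n\times n$ matrix $\Xi$ with independent centered entries on and above the diagonal satisfies
$$
\mathbb E\|\Xi\|\lesssim\mathbb E\max_i|\Xi_{i\cdot}|+\sqrt{\log n}\;\mathbb E\max_{i,l}|\Xi_{il}| .
$$
This is Theorem 1.1 of [13] after Gaussian symmetrization.

**(b)** Let $Y_i$ be independent centered vectors in a finite-dimensional normed space. Suppose $\|Y_i\|\le b$, and $\sum_i\mathbb Ef(Y_i)^2\le\sigma^2$ for every linear functional $f$ of norm at most one. Talagrand's inequality [14] gives, for $p\ge1$,
$$
\bigl(\mathbb E\|\textstyle\sum_iY_i\|^p\bigr)^{1/p}\lesssim\mathbb E\|\sum_iY_i\|+\sigma\sqrt p+bp .
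$$

**(c)** For $Z,x\in\mathbb R^{n\times d}$ with $x$ of rank $d$, Lemma 5.4 of [15] gives
$$
\operatorname{dist}(Z,x)^2\le\frac{|ZZ^\top-xx^\top|^2}{2(\sqrt2-1)\lambda_{\min}(x^\top x)} .
$$

**Lemma C.1 (Anchor error).** For every $a$, $\mathbb E\operatorname{dist}(Z_a,x(t_a))^3\lesssim\delta^3$.

*Proof.* Put $p(t)=x(t)x(t)^\top$. This path is $\beta$-Hölder in Frobenius norm, with constant $O(1)$. The interpolation nodes lie within $O(h)$ of $t_a$, and the nodes of each progression have spacing of order $h$. The interpolation weights are thus bounded. They reproduce polynomials of degree $q$, so $|\mathbb E\hat p_a-p(t_a)|\lesssim h^\beta$.

We have $\hat p_a-\mathbb E\hat p_a=\Xi/(n\rho k_0)$, where $\Xi$ is a sum of $O(k_0)$ centered adjacency matrices with bounded weights. Bound (b) applies to each entry, each row, and the whole matrix, with $b\lesssim1$ and $\sigma^2\lesssim\rho k_0$.

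Use moments of order $\log n$ for the entries and rows, then (a), then the third moment for the matrix. We obtain
$$
(\mathbb E\|\Xi\|^3)^{1/3}\lesssim\sqrt{n\rho k_0}+\sqrt{\rho k_0}\,\log n+(\log n)^{3/2}\lesssim\sqrt{n\rho k_0},
$$
because $n\rho k_0\ge N^{2\beta/(2\beta+1)}\ge(\log n)^3$. Thus $\mathbb E\|\hat p_a-p(t_a)\|^3\lesssim\delta^3$.

Weyl's inequality gives $\|Z_aZ_a^\top-p(t_a)\|\le2\|\hat p_a-p(t_a)\|$. The matrix on the left has rank at most $2d$, and (c) finishes the proof. ∎

Define
$$
r_a=\delta+\operatorname{dist}(Z_a,x(t_a))+\operatorname{dist}(Z_{a+1},x(t_{a+1})),
$$
so that $\mathbb Er_a^3\lesssim\delta^3$. Call block $a$ *good* if $r_a\le r_0$, for a sufficiently small constant $r_0$. This event depends only on the odd snapshots.

On a good block, the singular values of $Z_a$ are bounded above and away from zero. In particular, $\mathcal C_{Z_a}$ is bounded between Frobenius norms.

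### C.3 Step 2: Deterministic transport across a block

Let
$$
W_a=\operatorname{pol}(Z_a^\top x(t_a)),\qquad R_a=Q_a^\top W_{a+1}W_a^\top .
$$
Thus $R_a$ is the exact correction that $\exp(\hat\Omega_a)$ is meant to estimate. Let $\bar\Omega_a$ be the conditional mean of $\hat\Omega_a$ given the odd snapshots.

**Lemma C.2 (Transport and signed area).** On a good block, $|R_a-I_d|\lesssim r_a^2$. If $\beta<1$, then also
$$
|R_a-I_d-\bar\Omega_a|\lesssim r_a^3+r_a\ell+m\ell^2 .
$$

*Proof.* Write $Z=Z_a$, $G=Z^\top Z$, $z=z_a$ and $r=r_a$. For $t\in[t_a,t_{a+1}]$, put
$$
W(t)=\operatorname{pol}(Z^\top x(t)),\qquad \xi(t)=x(t)W(t)^\top-Z .
$$
Then $Z\wedge\xi(t)=Z\wedge z=0$ and $|\xi(t)|+|z|\lesssim r$. The matrices $Z^\top x(t)$ lie in a fixed compact set of invertible matrices. Hence $W$ and $\xi$ have $\alpha$-Hölder constants $O(1)$.

Suppose $Z\wedge u=Z\wedge v=0$ and $|u|+|v|\lesssim r$. Then $(Z+u)\wedge(Z+v)=u\wedge v$. Write
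$$
\Gamma(u,v)=\operatorname{pol}\bigl((Z+u)^\top(Z+v)\bigr),\qquad G_v=(Z+v)^\top(Z+v).
$$
Apply Lemma A.1 first at the symmetric part of $(Z+u)^\top(Z+v)$, which is $G+O(r)$, and then at $G_v$. This gives
$$
\Gamma(u,v)=I_d+\mathcal S_G(u\wedge v)+O(r^3),\tag{7}
$$
$$
\Gamma(u,v)=I_d+\mathcal S_{G_v}\bigl((u-v)\wedge v\bigr)+O(|u-v|^2).\tag{8}
$$

Condition 3 and Lemma A.1 give $\operatorname{pol}(x(t)^\top x(s))=I_d+O(|t-s|^{2\alpha})$. Since $x=(Z+\xi)W$, orthogonal equivariance of the polar factor yields
$$
W(t)W(s)^\top=\Gamma(\xi(t),\xi(s))+O(|t-s|^{2\alpha}).\tag{9}
$$
Similarly, $Z_{a+1}=(Z+z)Q_a^\top$ yields
$$
R_a=\Gamma(z,\xi(t_{a+1}))\cdot W(t_{a+1})W(t_a)^\top .\tag{10}
$$
By (7), (9) and $B^{-\alpha}\lesssim r$, both factors in (10) are $I_d+O(r^2)$. This proves the first claim.

Now let $\beta<1$. For $0\le j\le m$, put $s_j=t_a+j/J$, $\xi_j=\xi(s_j)$ and $V_j=W(s_j)W(t_a)^\top$. Equations (8) and (9) give
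$$
V_j-V_{j-1}=\mathcal S_{G_{\xi_{j-1}}}\bigl((\xi_j-\xi_{j-1})\wedge\xi_{j-1}\bigr)V_{j-1}+O(\ell^2).\tag{11}
$$

Say that a sequence on this grid has *order* $k$ if its size is $O(r^k)$ and its $\beta$-Hölder constant is $O(r^{k-1})$. Orders add under bounded bilinear products. If $f$ and $g$ have orders $k$ and $k'$, then Lemma A.2 and $B^{-\beta}\lesssim r$ imply
$$
\sum_jf_{j-1}(g_j-g_{j-1})=O(r^{k+k'}).\tag{12}
$$
The sequence $\xi_j$ has order one. So does the sequence of maps $C\mapsto\mathcal S_{G_{\xi_j}}(C)V_j-\mathcal S_G(C)$. Summing (11) and applying (12) with orders two and one, we get
$$
V_m=I_d+\mathcal S_G\Bigl(\sum_{j=1}^m\xi_j\wedge\xi_{j-1}\Bigr)+O(r^3+m\ell^2).
$$

Next, let $\zeta_j=\mathcal C_Z(p(s_j)-ZZ^\top)$. By (2), $\zeta_j-\xi_j=\mathcal C_Z(\xi_j\xi_j^\top)$, which has order two. By (12), replacing $\xi$ with $\zeta$ in the last sum costs $O(r^3)$. The term $\zeta_1\wedge\zeta_0$ is $O(r\ell)$. Setting $\zeta_{m+1}=z$ and using (7) and (10), we obtain
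$$
R_a=I_d+\mathcal S_G\Bigl(\sum_{j=1}^m\zeta_{j+1}\wedge\zeta_j\Bigr)+O(r^3+r\ell+m\ell^2).\tag{13}
$$

It remains to account for averaging within bins. For any matrices $y_j,\nu_j$, with the conventions $y_0=0$ and $\nu_{m+1}=0$,
$$
\sum_{j=1}^m\bigl[(y_{j+1}+\nu_{j+1})\wedge(y_j+\nu_j)-y_{j+1}\wedge y_j\bigr]
=\sum_{j=1}^m(y_{j+1}-y_{j-1})\wedge\nu_j+\sum_{j=1}^{m-1}\nu_{j+1}\wedge\nu_j .\tag{14}
$$
Let $\bar\zeta_j$ be the conditional mean of $\hat\zeta_j$. Apply (14) with $y_j=\zeta_j$ and $\nu_j=\bar\zeta_j-\zeta_j=O(\ell)$ for $j\ge1$. The difference $y_{j+1}-y_{j-1}$ is $O(r)$ for $j\in\{1,m\}$ and $O(\ell)$ otherwise. Replacing $\zeta$ with $\bar\zeta$ in (13) therefore costs $O(r\ell+m\ell^2)$.

Finally, independence of the bins gives $\bar\Omega_a=\mathcal S_G(\sum_j\bar\zeta_{j+1}\wedge\bar\zeta_j)$. ∎

### C.4 Step 3: Accumulation of errors

**Lemma C.3 (Variance of the correction).** Let $\beta<1$. Put $\eta_a=\hat\Omega_a-\bar\Omega_a$ on good blocks and $\eta_a=0$ otherwise. Then $\sum_a\mathbb E|\eta_a|^2\lesssim\gamma^2$.

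*Proof.* Condition on the odd snapshots and fix a good block. Each bin contains at least $T/(4J)$ even snapshots. The entries of $\bar A_j$ thus have variance $O(\sigma^2)$, where $\sigma^2=J/(nN)$.

The matrices $\nu_j=\hat\zeta_j-\bar\zeta_j$ are independent and centered. Since $\mathcal C_{Z_a}$ is bounded, their covariance operators have norm $O(\sigma^2)$. For every fixed $w$, it follows that
$$
\mathbb E|w\wedge\nu_j|^2\lesssim\sigma^2|w|^2,\qquad \mathbb E|\nu_j|^2\lesssim n\sigma^2 .
$$
Apply (14) with $y_j=\bar\zeta_j$. The summands on its right side are uncorrelated, so
$$
\mathbb E|\eta_a|^2\lesssim\sigma^2(r_a^2+m\ell^2)+mn\sigma^4 .
$$
We have $m\ell^2\le B^{-2\beta}\lesssim\delta^2$. Summing over blocks and removing the conditioning gives
$$
\sum_a\mathbb E|\eta_a|^2\lesssim\frac{Jh^{2\beta-1}}{nN}+\frac{J^3}{nN^2}.
$$
The second term is at most $J^{2-4\beta}$, because $J^{4\beta+1}\le nN^2$. For the first term there are two cases.

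- If $h=N^{-1/(2\beta+1)}$, then $h^{2\beta-1}=h^{-2}/N\lesssim J^2/N$. The first term is at most a constant times the second.
- If $h=1/T$, then $N\ge T^{2\beta+1}$ and $J\asymp T$. The first term is $O(J^{1-4\beta})$. ∎

*Proof of the upper bounds in Theorem 3.2.* On block $a$, we have $|Z_aW_a-x(t)|\lesssim r_a$. This gives $\mathbb E\operatorname{err}_0\lesssim\delta$.

Put $H_a=W_a^\top\hat W_a\in\mathrm O(d)$. Since $\hat x(t)=Z_aW_aH_a$, comparison with $x(t)H_0$ gives
$$
\mathbb E\operatorname{err}(\hat x,x)\lesssim\delta+\mathbb E\max_a|H_a-H_0| .
$$
The increments satisfy
$$
H_{a+1}-H_a=W_{a+1}^\top Q_a\bigl(\exp(\hat\Omega_a)-R_a\bigr)\hat W_a .\tag{15}
$$
On a block that is not good, the increment is at most $2\sqrt d\lesssim\min(r_a^2,r_a^3)$.

If $\beta\ge1$, Lemma C.2 bounds every remaining increment by $O(r_a^2)$. The expected sum is $O(B\delta^2)=O(\delta)$, as required.

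Suppose $\beta<1$. On a good block, $\ell\lesssim r_a$ and $m\ell^2\lesssim r_a^2$, so Lemma C.2 gives $|\bar\Omega_a|\lesssim r_a^2$. Every skew-symmetric $\Omega$ satisfies $|e^\Omega-I_d-\Omega|\le|\Omega|^2/2$. Hence
$$
\exp(\hat\Omega_a)-R_a=\eta_a+O\bigl(r_a^3+r_a\ell+m\ell^2+|\eta_a|^2\bigr).
$$
Given the odd snapshots, $\hat W_a$ depends only on earlier blocks. The matrices $W_{a+1}^\top Q_a\eta_a\hat W_a$ are therefore martingale differences with norms $|\eta_a|$. Summing (15) and applying Doob's inequality and Lemma C.3, we find
$$
\mathbb E\max_a|H_a-H_0|\lesssim B\delta^3+B\delta\ell+J\ell^2+\gamma+\gamma^2 .
$$
Here $B\delta^2\lesssim1$, $B\delta\ell\lesssim B^{1-\beta}J^{-\beta}\le J^{1-2\beta}$, and $J\ell^2=J^{1-2\beta}\asymp\gamma\lesssim1$. The right side is $O(\delta+\gamma)$. ∎

### C.5 Proof of Corollary 3.3

The rows have norm at most one and satisfy
$$
\dot X_i=\frac1n\sum_l\langle X_i,X_l\rangle(X_l-X_i).
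$$
By induction, each derivative of each row is bounded by a constant depending only on its order. Since $\|L/n\|\le2$, we have $x(t)^\top x(t)\succeq e^{-4}\kappa_0I_d$ on $[0,1]$. The path is horizontal, so it belongs to $\mathcal H$ with $K=K(\beta)$. Theorem 3.2 applies, and $\gamma\le\delta$.

For the velocity, project $\hat x$ in $L^2$ onto piecewise polynomials of degree $q$ on $\lceil1/h\rceil$ equal cells, and differentiate within each cell. Differentiation has norm $O(1/h)$ on this space. Let $W$ attain the minimum in $\operatorname{err}(\hat x,x)$. Comparison with the cellwise Taylor polynomial of $xW$ bounds the velocity error by
$$
O\bigl(h^{-1}\operatorname{err}(\hat x,x)+h^{\beta-1}\bigr).
$$
Its expectation is $O(\delta^{1-1/\beta})$. ∎

## D Minimax Lower Bounds

All four terms come from one family of paths. Each path makes many small loops, and the rotation they produce does not depend on their random signs.

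### D.1 A family of horizontal paths

Divide the nodes into $d$ types, each of size at least $\lfloor n/d\rfloor\ge2$. Give type $k$ the position $(e_k+\mathbf 1_d/\sqrt d)/4$, and call the resulting matrix $X_0$. The entries of $P^0=X_0X_0^\top$ lie in $[1/16,1/4]$, and $G_0=x_0^\top x_0\succeq I_d/(32d)$. Rotate $X_0$ so that $G_0$ is diagonal. The constant path $X_0$ belongs to $\mathcal H$.

Pair the nodes within each type, obtaining $n'\ge n/3$ pairs. A vector of $n'$ signs defines $w\in\{0,\pm1\}^n$ by assigning opposite signs within each pair and zero to unpaired nodes. Then $w$ sums to zero on each type, so $X_0^\top w=0$. The ratio $\mu=|w|^2/n\in[2/3,1]$ does not depend on the signs.

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$, and let
$$
\phi(s)=\psi(s)(\cos s,\sin s,0,\dots,0)^\top .
$$
In this appendix, $J\ge2$ is a free integer and $\varepsilon=cJ^{-\beta}$ for a small constant $c$. Given vectors $w^{0},\dots,w^{J-1}$ as above, define
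$$
Y(t)=X_0+\varepsilon\,w^{j}\phi(Jt-j)^\top,\qquad j/J\le t\le(j+1)/J .
$$
Put $y=Y/\sqrt n$, $E=e_1e_2^\top-e_2e_1^\top$ and $g=(G_0)_{11}+(G_0)_{22}$. Suppressing the argument $Jt-j$, we have
$$
y^\top y=G_0+\mu\varepsilon^2\phi\phi^\top,\qquad
y\wedge\dot y=\mu\varepsilon^2J\psi^2E,\qquad
y^\top yE+Ey^\top y=(g+\mu\varepsilon^2\psi^2)E .
$$
It follows that $X(t)=Y(t)e^{\theta(t)E}$ is horizontal when
$$
\dot\theta=-\frac{\mu\varepsilon^2J\psi^2}{g+\mu\varepsilon^2\psi^2},\qquad\theta(0)=0 .
$$

**Membership in $\mathcal H$.** For small $c$, the entries of $XX^\top=YY^\top$ lie in $[1/32,1/2]$, and $y^\top y\succeq G_0$. This gives condition 1.

For $1\le k\le q+1$, we have $|y^{(k)}|\lesssim\varepsilon J^k$ and $|\theta^{(k)}|\lesssim\varepsilon^2J^k$. Hence $|x^{(k)}|\lesssim\varepsilon J^k$, which is $O(c)$ for $k\le q$. If $q\ge1$, this yields
$$
|x^{(q)}(t)-x^{(q)}(s)|\lesssim\varepsilon J^q\min(1,J|t-s|)\le c|t-s|^{\beta-q}.
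$$
If $q=0$, then $\varepsilon^2J\le c^2$ yields
$$
|x(t)-x(s)|\lesssim\varepsilon\min(1,J|t-s|)+\varepsilon^2J|t-s|\lesssim c|t-s|^\beta .
$$
Thus condition 2 holds for small $c$.

Condition 3 follows from horizontality when $\beta\ge1$. When $\beta<1$, apply Lemma A.2 to Riemann sums for $\int_s^t\dot x\wedge x=0$. This gives $|x(t)\wedge x(s)|\lesssim c^2|t-s|^{2\beta}$.

**Separation.** Let $\Pi_0$ be the orthogonal projection onto the column space of $X_0$. For every orthogonal $W$,
$$
|x(t)-x_0W|\ge|\Pi_0x(t)-x_0W|\gtrsim|e^{\theta(t)E}-W| .
$$
The function $\dot\theta$ has period $1/J$, and $|\theta|\lesssim c^2$. For $s=\lfloor J/2\rfloor/J\in[1/3,1/2]$, we have $|\theta(t+s)-\theta(t)|\asymp\varepsilon^2J$. Comparing times $t$ and $t+s$ gives the first bound below, and projecting with $I_n-\Pi_0$ gives the second:
$$
\operatorname{err}(x,x_0)\gtrsim c^2J^{1-2\beta},\qquad \operatorname{err}_0(x,x_0)\gtrsim cJ^{-\beta}.\tag{16}
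$$
Both losses are pseudometrics, and $\operatorname{err}\ge\operatorname{err}_0$.

### D.2 Motion between snapshots

Take $J=2T$. Then $Y(k/T)=X_0$ for every $k$, so $X$ and $X_0$ generate the same data. By (16), the minimax risks for $\operatorname{err}$ and $\operatorname{err}_0$ are at least constant multiples of $T^{1-2\beta}$ and $T^{-\beta}$, respectively.

In the remaining two arguments we may assume $J\le2T$, since otherwise these bounds are stronger. Each cell then contains at most $3T/J$ snapshots.

### D.3 Undetectable rotation

Take $J=\lceil(nN^2)^{1/(4\beta+1)}\rceil$ and draw all signs independently and uniformly. Let $\bar{\mathbb P}$ be the resulting mixture of data distributions, and let $\mathbb P_0$ be the distribution under $X_0$.

At a given time, let $w$ be the vector of the current cell and put $v=X_0\phi$. The perturbation of $P^0$ is
$$
\Delta_{il}=\varepsilon(w_iv_l+v_iw_l)+\varepsilon^2\psi^2w_iw_l .
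$$
Let $w'$ and $\Delta'$ come from an independent copy of the signs. The second-moment formula for Bernoulli likelihood ratios, together with $1+u\le e^u$, gives
$$
1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le\prod_{j=0}^{J-1}\mathbb Ee^{S_j},\qquad
S_j=\rho\sum_{k/T\in\text{cell }j}\ \sum_{i\le l}\frac{\Delta_{il}(k/T)\,\Delta'_{il}(k/T)}{P^0_{il}(1-\rho P^0_{il})}.
$$

Write $\sum_{i\le l}=\frac12\sum_{i,l}+\frac12\sum_{i=l}$. The denominators and the entries of $v$ depend only on node types. Since signs cancel within pairs, all terms of order $\varepsilon^3$ vanish. The terms $w_iv_lv_iw'_l$ in the full double sum vanish as well.

For each type $b$, let $M_b=\sum_{i\text{ of type }b}w_iw_i'$. The surviving terms give
$$
S_j\le\sum_{b=1}^d\Bigl(\lambda_bM_b+\lambda'\frac{M_b^2}{n}\Bigr)+\lambda',
\qquad |\lambda_b|\lesssim\frac{N\varepsilon^2}{J},\qquad 0\le\lambda'\lesssim\frac{N\varepsilon^4}{J},
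$$
with deterministic coefficients.

The $M_b$ are independent, and each is twice a sum of at most $n/2$ independent signs. Hence $\mathbb Ee^{uM_b}\le e^{nu^2}$ for all $u$, and $\mathbb Ee^{uM_b^2/n}\le(1-4u)^{-1/2}$ for $0\le u<1/4$.

Our choice of $J$ gives $J^{4\beta}\ge N$, so $\lambda'\lesssim c^4$. The Cauchy–Schwarz inequality now yields
$$
\sum_j\log\mathbb Ee^{S_j}\lesssim\frac{nN^2\varepsilon^4}{J}+N\varepsilon^4\le2c^4 .
$$
For small $c$, the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is at most $1/2$. Every path in the mixture satisfies (16). Le Cam's method [16] therefore bounds the minimax risk for $\operatorname{err}$ below by a constant multiple of
$$
J^{1-2\beta}\asymp(nN^2)^{-(2\beta-1)/(4\beta+1)} .
$$

### D.4 Error under oracle alignment

Take $J=\lceil N^{1/(2\beta+1)}\rceil$. For two members of the family, at each time,
$$
(I_n-\Pi_0)(yy^\top-y'y'^\top)\Pi_0=\frac{\varepsilon}{\sqrt n}(w-w')(x_0\phi)^\top .
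$$
Also, $|yy^\top-y'y'^\top|\le2\operatorname{dist}(y,y')$. If the two paths differ in a fraction $f$ of their $n'J$ signs, it follows that
$$
\operatorname{err}_0(x,x')\gtrsim\varepsilon\sqrt f\ge\varepsilon f .
$$

Changing one sign alters $O(n)$ edge probabilities by $O(\rho\varepsilon)$ in each of $O(T/J)$ snapshots. All edge probabilities lie in $[\rho/32,\rho/2]$. The Kullback–Leibler divergence between neighboring members is thus $O(N\varepsilon^2/J)=O(c^2)$.

Replace any estimator by the nearest member of the family, which at most doubles its loss. By Assouad's lemma [16], it misidentifies a constant fraction of the signs in expectation under some member. The minimax risk for $\operatorname{err}_0$ is therefore at least a constant multiple of $N^{-\beta/(2\beta+1)}$.

Together, Sections D.2–D.4 give both lower bounds in Theorem 3.2. ∎
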